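# A SHORT PROOF OF STRONG CONVERGENCE FOR THE VARIATIONAL INCLUSION AND THE SPLIT FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

*Zhao and Yin proved the strong convergence of a viscosity algorithm for a monotone variational inclusion and a split fixed point problem with two Lipschitz pseudocontractive operators in Hilbert spaces. We give a short, self-contained proof under a slight relaxation of their hypotheses. It needs no preliminary bound on the iterates, no division into cases, and neither Xu's nor Maingé's lemma.*

**Keywords:** Variational inclusion, split fixed point, pseudocontractive operator, viscosity method.

**MSC2020:** 47J25, 47H05, 47H09, 65J15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. Given a maximal monotone operator $f:H_1\to 2^{H_1}$ and an inverse strongly monotone operator $g:H_1\to H_1$, the variational inclusion asks for $x\in H_1$ such that
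$$0\in f(x)+g(x).\tag{1}$$
We write $\Omega_1$ for its solution set. The choice $g=0$ gives the problem treated by Rockafellar [12], and taking for $f$ the normal cone of a closed convex set gives a variational inequality.

Given a bounded linear operator $A:H_1\to H_2$ and operators $\psi:H_1\to H_1$ and $\varphi:H_2\to H_2$, the split fixed point problem asks for $x\in H_1$ such that
$$x\in Fix(\psi)\quad\text{and}\quad Ax\in Fix(\varphi).\tag{2}$$
We write $\Omega_2$ for its solution set. Censor and Segal [6] introduced (2) as an extension of the split feasibility problem [5]. Yao, Liou and Yao [16] studied it for quasi-pseudocontractive operators.

Zhao and Yin [17] solved (1) and (2) simultaneously for Lipschitz pseudocontractive $\varphi$ and $\psi$. Their algorithm combines a forward–backward step, two Ishikawa steps [8] and a viscosity step of the type in [10]. Their main result, [17, Theorem 3.1], gives strong convergence when a common solution exists, the step sizes lie in suitable ranges, and the viscosity parameters $\lambda_n$ tend to zero and are not summable. The proof imports six lemmas. It first bounds the iterates, and then separates two cases according to whether the distance to the solution eventually decreases. These cases are settled with the lemmas of Xu [14] and Maingé [9].

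There are known ways to shorten arguments of this kind. Saejung and Yotkaew [13] and He and Yang [7] move the case distinction into a lemma on real sequences. Barros et al. [3, Lemma 3.1] use a related lemma for Halpern's iteration in $\mathbb R^n$. Aoyama and Kohsaka [2] and Aoyama [1] work with general convergence theorems for strongly quasinonexpansive sequences. Closest to our argument is the device of placing the residuals, divided by $\lambda_n$, in the error term of Xu's lemma and examining that term along a subsequence. We recall this device from work on self-adaptive methods for split problems, such as [15]. It avoids the two cases, but still starts from a bound on the iterates and ends with Xu's lemma.

The purpose of this paper is to prove the theorem of Zhao and Yin without any of these stages. With $q$ the intended limit and $\delta>0$ a constant, we show directly that for each $\varepsilon>0$ and all large $n$,
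$$\|x_{n+1}-q\|^2-\varepsilon\le(1-\delta\lambda_n)\big(\|x_n-q\|^2-\varepsilon\big).$$
Convergence follows by iterating this inequality. The point is that *its failure at an index $n$ already forces $x_n$ into a fixed ball and makes all residuals $O(\sqrt{\lambda_n})$*. One use of weak compactness then shows that it fails only finitely often. In addition, a single estimate handles both Ishikawa steps and controls their fixed point residuals directly. The three auxiliary lemmas rest on classical computations and are proved in full.

## 2. Preliminaries

Let $H$ be a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

**Definition 2.1.** An operator $S:H\to H$ is called

(i) *pseudocontractive* if $I-S$ is monotone, that is, $\langle (I-S)x-(I-S)y,x-y\rangle\ge0$ for all $x,y$;

(ii) *$\omega$-inverse strongly monotone*, where $\omega>0$, if $\langle Sx-Sy,x-y\rangle\ge\omega\|Sx-Sy\|^2$ for all $x,y$;

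(iii) *$\varpi$-strongly positive*, where $\varpi>0$, if it is linear and $\langle Sx,x\rangle\ge\varpi\|x\|^2$ for all $x$.

Nonexpansive operators are pseudocontractive by the Cauchy–Schwarz inequality.

Besides Banach's contraction principle and elementary properties of weak convergence, we use two textbook facts [4]. First, if $f$ is maximal monotone and $\sigma>0$, then $(I+\sigma f)^{-1}$ is single-valued and defined everywhere. Second, the projection onto a nonempty closed convex set $C$ is nonexpansive, and
$$q=proj_C(x)\iff q\in C\ \text{ and }\ \langle x-q,p-q\rangle\le0\ \text{ for all }p\in C.\tag{3}$$

The first lemma is Minty's argument [11].

**Lemma 2.1.** *Let $S:H\to H$ be continuous and pseudocontractive. Then $Fix(S)$ is closed and convex. If $p_k\rightharpoonup p$ and $p_k-Sp_k\to0$, then $p\in Fix(S)$.*

*Proof.* Put $G=I-S$. We claim that
$$Fix(S)=\{p:\langle Gy,y-p\rangle\ge0\text{ for all }y\in H\}.$$
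Monotonicity gives one inclusion. For the other, take $y=p-tGp$ with $t>0$ to get $\langle G(p-tGp),Gp\rangle\le0$, and let $t\downarrow0$. The set on the right is closed and convex. It contains the weak limit $p$ in the statement, because $\langle Gy,y-p\rangle=\lim_k\langle Gy-Gp_k,y-p_k\rangle\ge0$. $\square$

The second is the usual estimate for a forward–backward step; see [4].

**Lemma 2.2.** *Let $f:H\to2^H$ be maximal monotone, let $g:H\to H$ be $\omega$-inverse strongly monotone, and let $0<\sigma<2\omega$. The fixed points of $T=(I+\sigma f)^{-1}(I-\sigma g)$ are the zeros of $f+g$, and for all $x,x'\in H$,*
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\Big(1-\frac{\sigma}{2\omega}\Big)\|(x-Tx)-(x'-Tx')\|^2 .$$

*Proof.* We have $y=Tx$ exactly when $x-y-\sigma g(x)\in\sigma f(y)$, which identifies the fixed points. Put $\xi=x-x'$, $\zeta=g(x)-g(x')$ and $\rho=\xi-(Tx-Tx')$. Monotonicity of $f$ gives $\langle\rho-\sigma\zeta,\xi-\rho\rangle\ge0$, so
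$$\langle\rho,\xi-\rho\rangle\ge\sigma\omega\|\zeta\|^2-\sigma\|\zeta\|\|\rho\|\ge-\frac{\sigma}{4\omega}\|\rho\|^2 .$$
Insert this in $\|\xi\|^2=\|\xi-\rho\|^2+2\langle\rho,\xi-\rho\rangle+\|\rho\|^2$. $\square$

The third is a form of Ishikawa's estimate [8] (compare [16]), with the linear operator built in.

**Lemma 2.3.** *Let $A:H\to K$ be a bounded linear operator between real Hilbert spaces, let $S:K\to K$ be $L$-Lipschitz and pseudocontractive, and let $Aq\in Fix(S)$. Suppose that $t,\eta>0$, $t\|A\|^2\le\eta$ and $\theta:=1-2\eta-L^2\eta^2>0$. For $y\in H$ put*
$$\rho=Ay-S(Ay),\qquad d=Ay-S(Ay-\eta\rho),\qquad v=y-tA^*d .$$
*Then*
$$\|v-q\|^2\le\|y-q\|^2-t\eta\theta\|\rho\|^2\quad\text{and}\quad\|v-y\|\le2t\|A\|\|\rho\|.$$

*Proof.* The monotone operator $I-S$ takes the values $0$, $\rho$ and $d-\eta\rho$ at the points $Aq$, $Ay$ and $Ay-\eta\rho$, respectively. Hence
$$\langle\rho,Ay-Aq\rangle\ge0,\qquad\langle d-\eta\rho,Ay-Aq-\eta\rho\rangle\ge0 .$$
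Adding $\eta$ times the first inequality to the second gives $\langle d,Ay-Aq\rangle\ge\eta\langle d,\rho\rangle-\eta^2\|\rho\|^2$. The Lipschitz condition gives $\|d-\rho\|\le L\eta\|\rho\|$, that is, $2\langle d,\rho\rangle\ge\|d\|^2+(1-L^2\eta^2)\|\rho\|^2$. Therefore
$$2\langle d,Ay-Aq\rangle\ge\eta\|d\|^2+\eta\theta\|\rho\|^2 .$$
Expanding $\|y-q-tA^*d\|^2$, we obtain
$$\|v-q\|^2\le\|y-q\|^2-t(\eta-t\|A\|^2)\|d\|^2-t\eta\theta\|\rho\|^2,$$
which proves the first assertion. The second follows from $\|d\|\le(1+L\eta)\|\rho\|\le2\|\rho\|$. $\square$

## 3. Main results

Throughout this section:

- $f:H_1\to2^{H_1}$ is maximal monotone and $g:H_1\to H_1$ is $\omega$-inverse strongly monotone;
- $A:H_1\to H_2$ is bounded and linear, and $B:H_1\to H_1$ is bounded and $\varpi$-strongly positive;
- $h:H_1\to H_1$ is $\kappa$-Lipschitz (this operator is called $\phi$ in [17]);
- $\varphi:H_2\to H_2$ and $\psi:H_1\to H_1$ are pseudocontractive, with Lipschitz constants $L_1$ and $L_2$.

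The sequences $\{\lambda_n\},\{\alpha_n\},\{\eta_n\},\{\beta_n\},\{\gamma_n\}$ lie in $(0,1)$, and $\sigma,\mu>0$.

**Algorithm 3.1** (Zhao and Yin [17]). Starting from any $x_0\in H_1$, compute for $n\ge0$
$$\begin{cases}
y_n=(I+\sigma f)^{-1}(x_n-\sigma g(x_n)),\\
w_n=(1-\eta_n)Ay_n+\eta_n\varphi(Ay_n),\\
z_n=(1-\alpha_n)Ay_n+\alpha_n\varphi(w_n),\\
v_n=y_n-\mu A^*(Ay_n-z_n),\\
u_n=\lambda_nh(x_n)+(I-\lambda_nB)v_n,\\
r_n=(1-\gamma_n)u_n+\gamma_n\psi(u_n),\\
x_{n+1}=(1-\beta_n)u_n+\beta_n\psi(r_n).
\end{cases}$$

**Theorem 3.1.** *Let $\Gamma:=\Omega_1\cap\Omega_2$ be nonempty, and suppose that*

(i) *$\kappa<\varpi$, $\sigma<2\omega$ and $\mu\|A\|^2\le1$;*

(ii) *$0<a\le\alpha_n\le\eta_n\le\bar a<\dfrac1{\sqrt{1+L_1^2}+1}$ for some constants $a,\bar a$;*

(iii) *$0<b\le\beta_n\le\gamma_n\le\bar b<\dfrac1{\sqrt{1+L_2^2}+1}$ for some constants $b,\bar b$;*

(iv) *$\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.*

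*Then there is exactly one point $q$ with $q=proj_\Gamma(I+h-B)(q)$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $q$.*

The hypotheses of [17, Theorem 3.1] imply these, with $a=a_1$, $\bar a=a_3$, $b=b_1$ and $\bar b=b_3$ in the notation used there.

*Proof.* Put $\delta=\varpi-\kappa>0$ and $\ell=\|B\|+\kappa$, and let $T$ be the nonexpansive operator of Lemma 2.2. By Lemma 2.1, the set $\Gamma=Fix(T)\cap Fix(\psi)\cap A^{-1}(Fix(\varphi))$ is closed and convex. For $t>0$, the square of the Lipschitz constant of $I+t(h-B)$ is at most $1-2t\delta+t^2\ell^2$. So for small $t$, the operator $proj_\Gamma(I+t(h-B))$ is a contraction and has a unique fixed point $q$. By (3), the fixed point equation is equivalent, for every $t>0$, to
$$q\in\Gamma,\qquad\langle e,p-q\rangle\le0\ \text{ for all }p\in\Gamma,\qquad\text{where }e=h(q)-Bq.\tag{4}$$
Taking $t=1$ proves the first assertion.

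*The one-step estimate.* Write $s_n=\|x_n-q\|$. We apply Lemma 2.2 to $x_n$ and $q$. We apply Lemma 2.3 twice, with
$$(A,S,t,\eta,y,v)=(A,\varphi,\mu\alpha_n,\eta_n,y_n,v_n)\quad\text{and}\quad(I,\psi,\beta_n,\gamma_n,u_n,x_{n+1}).$$
This gives
$$\|v_n-q\|^2\le s_n^2-2c\big(\|x_n-y_n\|^2+\|Ay_n-\varphi(Ay_n)\|^2\big),\tag{5}$$
$$s_{n+1}^2\le\|u_n-q\|^2-2c\|u_n-\psi(u_n)\|^2,\tag{6}$$
where
$$2c=\min\Big\{1-\frac{\sigma}{2\omega},\ \mu a^2(1-2\bar a-L_1^2\bar a^2),\ b^2(1-2\bar b-L_2^2\bar b^2)\Big\}.$$
Here $c>0$, because $1/(\sqrt{1+L^2}+1)$ is the positive root of $1-2\eta-L^2\eta^2$.

Next, $u_n=v_n+\lambda_ne_n$, where $e_n=e+(h(x_n)-h(q))-B(v_n-q)$. Since $\|v_n-q\|\le s_n$ by (5),
$$\|e_n\|\le\|e\|+\ell s_n,\qquad\langle e_n,v_n-q\rangle\le\langle e,v_n-q\rangle+\kappa s_n^2-\varpi\|v_n-q\|^2 .\tag{7}$$
Expanding the square, we get
$$\|u_n-q\|^2\le(1-2\varpi\lambda_n)\|v_n-q\|^2+2\kappa\lambda_ns_n^2+2\lambda_n\langle e,v_n-q\rangle+\lambda_n^2\|e_n\|^2 .$$
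Fix $\varepsilon>0$. For all large $n$ we have $1-2\varpi\lambda_n\ge\frac12$ and
$$\lambda_n\|e_n\|^2\le2\lambda_n(\|e\|^2+\ell^2s_n^2)\le\tfrac\delta2(\varepsilon+s_n^2).$$
For these $n$, combining the last two displays with (5) and (6) yields
$$s_{n+1}^2\le(1-2\delta\lambda_n)s_n^2+\tfrac\delta2\lambda_n(\varepsilon+s_n^2)+2\lambda_n\langle e,v_n-q\rangle-cD_n,\tag{8}$$
where
$$D_n=\|x_n-y_n\|^2+\|Ay_n-\varphi(Ay_n)\|^2+\|u_n-\psi(u_n)\|^2 .$$

*Convergence.* We claim that for all large $n$,
$$s_{n+1}^2-\varepsilon\le(1-\delta\lambda_n)(s_n^2-\varepsilon).\tag{9}$$
Otherwise, (8) shows that for all $n$ in some infinite set $N$,
$$\frac\delta2(\varepsilon+s_n^2)+\frac{cD_n}{\lambda_n}<2\langle e,v_n-q\rangle\le2\|e\|s_n.\tag{10}$$
Along $N$, this forces $s_n\le4\|e\|/\delta$ and then $D_n=O(\lambda_n)\to0$. Consequently, along $N$, we have $x_n-y_n\to0$, $v_n-y_n\to0$ by Lemma 2.3, and $u_n-v_n=\lambda_ne_n\to0$ by (7).

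After passing to an infinite subset of $N$, the points $x_n,y_n,v_n,u_n$ therefore converge weakly to one point $p$, and $Ay_n\rightharpoonup Ap$. Since $D_n\to0$, Lemma 2.1 applied to $T$, $\varphi$ and $\psi$ gives $p\in\Gamma$. Now (10) and (4) give
$$\frac{\delta\varepsilon}2\le2\langle e,p-q\rangle\le0,$$
a contradiction. This proves the claim.

Choose $m$ so that (9) holds and $\delta\lambda_n<1$ for all $n\ge m$. Then
$$s_{n+1}^2-\varepsilon\le(s_m^2-\varepsilon)\prod_{k=m}^n(1-\delta\lambda_k),$$
and the product tends to $0$ because $\sum_k\lambda_k=\infty$. Thus $\limsup_n s_n^2\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to q$. $\square$

**Remark 3.1.** The proof also bypasses three steps of [17] that need repair as printed.

(a) The limit (37) of [17] is inferred from $\beta_n(\gamma_n-\beta_n)\|u_n-\psi(r_n)\|^2\to0$, although the hypothesis $\beta_n<b_2<\gamma_n$ allows $\gamma_n-\beta_n\to0$. Lemma 2.3 retains Ishikawa's factor $1-2\eta-L^2\eta^2$, so no gap between $\beta_n$ and $\gamma_n$ is needed.

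(b) The operator $proj_\Gamma(I+h-B)$ need not be a contraction. For $\Gamma=H_1$, $h=0$ and $B=3I$ it equals $-2I$.

(c) The bound $\|I-\lambda_nB\|\le1-\lambda_n\varpi$ can fail if $\lambda_n$ is not small or $B$ is not self-adjoint. We do not use it.

**Remark 3.2.** Lemma 2.3 and the description of $Fix(S)$ in Lemma 2.1 use pseudocontractivity only through $\langle y-Sy,y-p\rangle\ge0$ for $p\in Fix(S)$. Hence Theorem 3.1 remains true for Lipschitz operators $\varphi$ and $\psi$ with this weaker property, provided that $I-\varphi$ and $I-\psi$ are demiclosed at zero (that is, the last assertion of Lemma 2.1 holds for $\varphi$ and $\psi$). Under these Lipschitz and demiclosedness assumptions, it covers the quasi-nonexpansive, directed and demicontractive operators mentioned in [17, Remark 3.1].
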